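# Reduced rank regression with matrix projections: rank recovery and prediction at the local noise level

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Balakrishnan and Bian (2021) proved rank consistency and a prediction bound for reduced rank regression with a projected design and heteroscedastic Gaussian errors. Both results are governed by the noisiest direction of the error matrix. For Gaussian errors with an arbitrary known covariance, we replace this quantity by the noise along the unknown singular vectors of the signal. If $v_1$ and $v_2$ are the noise levels on the left and right singular spaces, the rank is recovered once the smallest nonzero singular value exceeds $(v_1v_2)^{1/4}$, up to lower-order terms, and the constant 1 cannot be reduced. The excess prediction error is bounded by a constant times the noise energy on these two spaces, plus a logarithmic term. This bound is attained by semidefinite programming.

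**MSC2020 subject classifications:** Primary 62H12; secondary 60B20, 62C20.

**Keywords and phrases:** Matrix projection, reduced rank regression, rank consistency, oracle inequality, correlated errors.

## 1. Introduction

Consider $n$ observations of $r$ responses and $p$ predictors that follow the model

$$Y=XB+\varepsilon,$$

where $B\in\mathbb R^{p\times r}$ has rank $r_0$. The entries of $\varepsilon$ are centered and jointly Gaussian, with arbitrary variances and correlations.

A projection method replaces $X$ by $\tilde X=QQ^TX$. Here $Q\in\mathbb R^{n\times k}$ is independent of $\varepsilon$, and its columns are orthonormal and lie in the range of $X$. They may come from a random sketch $XS$ or from principal components. We condition on $Q$ throughout. The projected data are

$$\tilde Y=Q^TY=\Theta+Z,\qquad \Theta=Q^TXB,\quad Z=Q^T\varepsilon, \tag{1}$$

and $\Theta$ has the same nonzero singular values as $\tilde XB$. Put

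$$D_1=E[ZZ^T],\quad D_2=E[Z^TZ],\quad V=\max_i\|D_i\|_2,\quad \nu^2=\|\mathrm{Cov}(\mathrm{vec}\,Z)\|_2>0.$$

If the errors $\varepsilon_{ij}\sim N(0,\sigma_{ij}^2)$ are independent, so are the columns of $Z$, and then $\nu^2\le V$ and $\nu\le\max\sigma_{ij}$.

### 1.1. Existing work

For independent errors, Guo et al. [9, Theorem 2.1] proved rank consistency under a condition that requires

$$\lambda_{r_0}(\Theta)>2\sqrt{2V\log(n+r)}. \tag{2}$$

Their Theorem 2.2 bounds the prediction error by an approximation error plus a term whose square is of order

$$r_0V\log(n+r). \tag{3}$$

They left dependence within the rows of $\varepsilon$ for future work. The guarantees of Bunea et al. [6], Giraud [8], Chen et al. [7] and Bing and Wegkamp [5] concern equal variances and are on the scale of $\|Z\|_2$. For white noise of variance $\sigma^2$, a signal produces an outlying singular value above the smaller threshold $\sigma(kr)^{1/4}$ [4].

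Several papers treat inhomogeneous noise. For sparse matrices with independent entries and delocalized signals, Stephan and Massoulié [20] reached a threshold equal to the square root of the norm of the variance matrix. Bao et al. [3] estimated spikes by random splitting, and Landa et al. [12] equalized the noise before a spectral analysis. Zhang and Mondelli [21] found the weak recovery threshold for separable covariances and random singular vectors. Bandeira et al. [1] obtained explicit transitions for isotropic and block models. For a general covariance, they describe the spectral edge by a variational formula, with an error that grows with $V$.

### 1.2. Main contributions of this work

Let the columns of $U_1$ and $U_2$ be orthonormal bases of the column and row spaces of $\Theta$. Define the local noise levels and the local noise energy by

$$v_i=\|U_i^TD_iU_i\|_2,\qquad \mathcal N(\Theta)=tr(U_1^TD_1U_1)+tr(U_2^TD_2U_2).$$

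Then $v_i\le V$ and $\mathcal N(\Theta)\le2r_0V$, and the gaps can be arbitrarily large.

Theorem 2.1 replaces the right side of (2) by essentially $(v_1v_2)^{1/4}$. Theorems 2.2 and 2.4 replace (3) by $\mathcal N(\Theta)+r_0\nu^2\log(n+r)$. The results hold in finite samples, for every Gaussian covariance, every aspect ratio and all singular vectors. The estimators do not know $U_1$ or $U_2$. Theorem 2.5 gives lower bounds. To our knowledge, both local guarantees are new even for independent errors and $Q=I$.

Our rank estimator combines the matrix in Lehner's formula [14] with the idea of counting negative eigenvalues of a Bethe Hessian [19]. The proofs use the Fock space method of Bandeira et al. [2], and Lemmas 1–3 are adaptations of their arguments. The main new steps are the weights (4), their analysis in Lemmas 4 and 5, and the two prediction procedures.

### 1.3. Notation

We write $\lambda_i(A)$ for the $i$th largest singular value, $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, and $A^+$ for the Moore–Penrose inverse. $P_A$ is the orthogonal projection onto the range of $A$, $|x|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. Fix $\alpha\in(0,1/2]$, and let $d=k+r$ and $\ell=\log(d/\alpha)>1$. The symbols $c,C_0,C_1$ denote positive absolute constants.

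## 2. Reduced rank regression at the local noise level

### 2.1. Rank estimation with reweighted singular values

Fix $\delta\in(0,1/50]$ and a sufficiently large $C_0$, and set

$$\omega_0=C_0\delta^{-14}\nu^2\ell,\qquad \omega=C_0\delta^{-14}\nu^2(r_0+\ell),\qquad \mathcal G=\{2^j\omega_0:\ j\ge0,\ 2^j\le2d\}.$$

For $(a_1,a_2)\in\mathcal G^2$, let the columns of $O_i$ be an orthonormal basis of the eigenvectors of $D_i$ with eigenvalues at most $a_i$. Write $A'=O_1^TAO_2$ for any $k\times r$ matrix $A$. Define

$$N_i=\Big(\frac{O_i^TD_iO_i}{a_i}+\delta^2I\Big)^{1/2},\qquad M_1=\frac{N_1^{-1}}{(1+\delta)\sqrt{a_2}},\qquad M_2=\frac{N_2^{-1}}{(1+\delta)\sqrt{a_1}}. \tag{4}$$

With $a=\min(a_1,a_2)$ and $\mu=\delta^4\sqrt a$, put

$$L_1=M_1^{-1}+E[Z'M_2Z'^T]+\mu I,\qquad L_2=M_2^{-1}+E[Z'^TM_1Z']+\mu I.$$

The rank estimator is

$$\hat r=\max_{(a_1,a_2)\in\mathcal G^2}\ \#\big\{i:\ \lambda_i(L_1^{-1/2}\tilde Y'L_2^{-1/2})>1\big\}, \tag{5}$$

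where an empty matrix contributes zero. It requires $O(\log^2d)$ singular value decompositions.

**Theorem 2.1.** *For every $B$, we have $P(\hat r>r_0)\le\alpha$. If $r_0\ge1$, then $P(\hat r\ne r_0)\le2\alpha$ under any one of the following conditions:*

*(i)* $\lambda_{r_0}(\Theta)\ge(1+20\delta)\{(v_1+\omega)(v_2+\omega)\}^{1/4}$;

*(ii)* $\lambda_{r_0}(\Theta)\ge16\delta^{-1}(v_1+v_2+\omega_0)^{1/2}$;

*(iii)* $\lambda_{r_0}(D_1^{-1/4}\Theta D_2^{-1/4})\ge1+20\delta$, *where $D_i\succeq\delta\|D_i\|_2I$ and $\|D_i\|_2\ge\omega$ for $i=1,2$.*

**Remark 1.** Take $\alpha=1/(n+r)$. With $\delta=1/50$ and independent errors, condition (ii) never asks more than (2), up to an absolute constant. If $\nu^2(r_0+\ell)=o(\min(v_1,v_2))$ and $\delta\to0$ slowly enough, condition (i) becomes

$$\lambda_{r_0}(\Theta)\ge(1+o(1))(v_1v_2)^{1/4}.$$

**Remark 2.** Condition (iii) also yields a threshold that does not depend on direction. Suppose $W_1,W_2\succ0$ satisfy $E[ZW_2Z^T]=\tau^2W_1$ and $E[Z^TW_1Z]=\tau^2W_2$. For the reweighted data $W_1^{1/2}\tilde YW_2^{1/2}$, the matrices $D_i$ become $\tau^2W_i^2$, and the first inequality in (iii) reads $\lambda_{r_0}(\Theta)\ge(1+20\delta)\tau$. For independent errors and $Q=I$, this $\tau$ is the quantity appearing in [20]. Neither $\tau$ nor $(v_1v_2)^{1/4}$ is always the smaller. The maximum of the two rank estimators succeeds under either condition.

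### 2.2. Prediction with a direction-dependent rank penalty

Given matrices $\bar D_1,\bar D_2\succeq0$, define

$$\mathrm{pen}(A)=tr(P_A\bar D_1)+tr(P_{A^T}\bar D_2),\qquad \hat\Theta\in\arg\min_A\big\{\|\tilde Y-A\|_F^2+36\,\mathrm{pen}(A)\big\}. \tag{6}$$

A minimizer exists because the criterion is coercive and lower semicontinuous. Put $\hat B=\tilde X^+Q\hat\Theta$. When both $\bar D_i$ are multiples of the identity, (6) is the rank selection criterion of [6].

**Theorem 2.2.** *With probability at least $1-2\alpha$, simultaneously for all $\bar D_i\succeq D_i+5\nu^2\ell I$,*

$$\|XB-\tilde X\hat B\|_F^2\le\min_C\|XB-\tilde XC\|_F^2+648\,\mathrm{pen}(\Theta).$$

*For $\bar D_i=D_i+5\nu^2\ell I$, we have $\mathrm{pen}(\Theta)\le\mathcal N(\Theta)+10r_0\nu^2\ell$.*

The first term is at most $\|X-\tilde X\|_F^2\|B\|_2^2$. The approximation bounds in [9] for random projection and principal components therefore apply unchanged.

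The matrices $\bar D_i$ may depend on the data. The next corollary estimates them from rescaled residuals, as in [15].

**Corollary 2.3.** *Suppose the errors are independent with unknown standard deviations $\sigma_{ij}\le\sigma$, where $\sigma$ is known, and that $h_i=(P_X)_{ii}\le1/2$ for all $i$. Put $e_{ij}=(Y-P_XY)_{ij}/(1-h_i)$ and $\ell'=\log\{(n+r)/\alpha\}$, and use*

$$\bar D_1=2Q^T\mathrm{diag}\Big(\sum_je_{ij}^2\Big)Q+21\sigma^2\ell'I,\qquad \bar D_2=2\,\mathrm{diag}\Big(\sum_i(QQ^T)_{ii}e_{ij}^2\Big)+21\sigma^2\ell'I.$$

*With probability at least $1-4\alpha$, the bound of Theorem 2.2 holds with $\mathrm{pen}(\Theta)\le4\mathcal N^*+90r_0\sigma^2\ell'$. Here $\mathcal N^*$ is $\mathcal N(\Theta)$ computed with the variances $\sigma_{ij}^2+2h_i\sigma^2$.*

### 2.3. Prediction with semidefinite programming

Criterion (6) is not convex. We now attain the same bound by convex programs. We duplicate the data by adding and subtracting simulated noise [17], and minimize a variance under a bias constraint, in the spirit of [11].

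Let $Z^\circ$ be an independent copy of $Z$ and put $Y^\pm=\tilde Y\pm Z^\circ$. Take $\bar D_i=D_i+5\nu^2\ell I$ and $t_j=2^j\nu\sqrt{5\ell}$. Let $\Pi_{i,j}$ be the spectral projection of $\bar D_i$ for $[0,t_j^2)$, and put $\Gamma_{i,j}=\Pi_{i,j}-\Pi_{i,j-1}$. Then $\Pi_{i,0}=0$, and $\Gamma_{i,j}$ vanishes beyond $j=O(\log d)$.

For $j\ge1$, let $T_j\in\mathbb R^{r\times r}$ minimize $tr(T^TE[Z^T\Gamma_{1,j}Z]T)$ subject to

$$\|T\|_2\le2,\qquad\|\bar D_2^{1/2}T\|_2\le3t_j,\qquad\|\Pi_{1,j}Y^+(T-\Pi_{2,j})\|_2\le30t_j. \tag{7}$$

Set $T_j=0$ if (7) is infeasible. Let $R_j\in\mathbb R^{k\times k}$ be obtained in the same way from the transposed data. Define

$$\check\Theta=\sum_{j\ge1}\big(\Gamma_{1,j}Y^-T_j\Pi_{2,j}+\Pi_{1,j-1}R_j^TY^-\Gamma_{2,j}\big),\qquad\check B=\tilde X^+Q\check\Theta.$$

**Theorem 2.4.** *With probability at least $1-2\alpha$,*

$$\|XB-\tilde X\check B\|_F^2\le\min_C\|XB-\tilde XC\|_F^2+C_1\{\mathcal N(\Theta)+r_0\nu^2\ell\}.$$

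### 2.4. Lower bounds

**Theorem 2.5.** *Consider estimators that know the error covariance and use the data through $\tilde Y$.*

*(a) Let $\mathrm{Cov}(\mathrm{vec}\,Z)=\Sigma_2\otimes\Sigma_1$ with $\Sigma_i\succ0$, and let $0<\rho<1$. Every rank estimator errs with probability at least $\sqrt{1-\rho^4}/4$, either at $B=0$ or at some $B$ of rank one with $\lambda_1(D_1^{-1/4}\Theta D_2^{-1/4})=\rho$.*

*(b) Let $\Theta_0$ have rank $r_0\ge1$ and singular spaces $U_1,U_2$. Suppose $U_1^TZ$ is independent of $(I-P_{U_1})Z$, and $ZU_2$ is independent of $Z(I-P_{U_2})$. Then every estimator $\bar B$ satisfies*

$$\sup_BE\|XB-\tilde X\bar B\|_F^2\ge\mathcal N(\Theta_0)/2,$$

*where $B$ ranges over matrices of rank $r_0$ with $XB=\tilde XB$ and $\mathcal N(Q^TXB)\le2\mathcal N(\Theta_0)$.*

*If the rows of $\varepsilon$ are i.i.d., both statements hold for all estimators based on $Y$.*

By (a), the constant 1 in condition (iii) cannot be reduced for any nonsingular separable covariance. Taking white noise shows the same for condition (i). The hypothesis of (b) holds, for example, when the covariance is separable and each $U_i$ is spanned by eigenvectors of $\Sigma_i$.

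## 3. Illustrative example

Take $X=Q=I_n$ and $r=n$, with $n$ even. Let the errors be independent, with $\sigma_{ij}^2=1$ for $i,j\le n/2$ and $\sigma_{ij}^2=n^{-1/2}$ otherwise. Suppose $B$ has fixed rank and, unknown to the statistician, is supported on $i,j>n/2$. Then $\nu=1$, $V\asymp n$ and $v_1=v_2=\sqrt n$. With $\alpha=1/(2n)$, the guarantees have the following orders.

| Guarantee | Signal needed for rank recovery | Squared prediction error |
|---|---|---|
| Guo et al. [9] | $\sqrt{n\log n}$ | $r_0n\log n$ |
| Bounds through $\lVert Z\rVert_2$ | $\sqrt n$ | $r_0n$ |
| Threshold $\tau$ of Remark 2 | $\sqrt n$ | not applicable |
| Theorems 2.1, 2.2 and 2.4 | $n^{1/4}$ | $r_0\sqrt n$ |

## 4. Discussion

The results allow arbitrary correlation, and so cover the within-row dependence left open in [9]. They also use more information than the single scalar $V$. Theorems 2.1 and 2.4 require the covariance of $Z$, while Theorem 2.2 requires only upper bounds on $D_1$, $D_2$ and $\nu$.

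The constants, especially the power $\delta^{-14}$, have not been optimized, and we make no claim about numerical performance. The lower bounds concern the covariances described in Theorem 2.5. For other covariances, further gains may be possible.

## Appendix A: Some useful lemmas

By rescaling, we take $\nu=1$ in this appendix and in B.1, B.2 and B.4. Write $Z=\sum_eg_eA_e$ with $g$ a standard Gaussian vector. Then $\|\sum_ex_eA_e\|_F\le|x|$ for all $x$, and in particular $\|D_1\|_2\le r$ and $\|D_2\|_2\le k$. Put

$$\mathcal A_e=\begin{pmatrix}0&A_e\\A_e^T&0\end{pmatrix},\qquad\mathcal Z=\sum_eg_e\mathcal A_e,\qquad\mathcal S[W]=E[\mathcal ZW\mathcal Z].$$

For a vector-valued polynomial $\psi(g)$, let $\|\psi\|_W^2=E[\psi^TW\psi]$ and $\|\psi\|=\|\psi\|_I$. The adjoint of $\partial_e$ in Gaussian $L^2$ is $\partial_e^*=g_e-\partial_e$. The operator $\mathcal C=\sum_e\mathcal A_e\partial_e^*$ maps each Hermite chaos into the next, and $\mathcal Z\psi=\mathcal C\psi+\mathcal C^*\psi$.

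Besides Gaussian concentration for Lipschitz functions, we use two standard facts.

**(F1)** A Gaussian polynomial $T$ of degree at most $q$ satisfies $ET^4\le9^q(ET^2)^2$ [10, Chapter 5]. By Hölder's inequality, $(ET^2)^{1/2}\le3^qE|T|$.

**(F2)** Two sets at Euclidean distance at least $t$ have standard Gaussian measures whose product is at most $e^{-t^2/4}$ [16].

**Lemma 1.** *If $\psi$ has degree at most $m$, $W\succeq0$ and $M\succ0$, then*

$$\big|\|\mathcal C\psi\|_W^2-\|\psi\|_{\mathcal S[W]}^2\big|\le2m\|W\|_2\|\psi\|^2, \tag{8}$$

$$\big|E[\psi^T(M^{-1}+\mathcal S[M]-\mathcal Z)\psi]-\|\psi-M\mathcal C\psi\|_{M^{-1}}^2\big|\le2m\|M\|_2\|\psi\|^2. \tag{9}$$

*Proof.* The relation $\partial_e\partial_f^*=\partial_f^*\partial_e+1_{e=f}$ gives

$$\|\mathcal C\psi\|_W^2-\|\psi\|_{\mathcal S[W]}^2=\sum_{e,f}E[(\mathcal A_e\partial_f\psi)^TW\mathcal A_f\partial_e\psi].$$

Let $W=\sum_bw_bx_bx_b^T$ with $(x_b)$ an orthonormal basis, and put $J_b=\sum_e\mathcal A_ex_b(\partial_e\psi)^T$. The right side equals $E\sum_bw_b\,tr(J_b^2)$. Moreover,

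$$\sum_b|tr(J_b^2)|\le\sum_b\|J_b\|_F^2=\sum_i\Big\|\sum_e(\partial_e\psi)_i\mathcal A_e\Big\|_F^2\le2\sum_e|\partial_e\psi|^2.$$

The Hermite expansion gives $\sum_e\|\partial_e\psi\|^2\le m\|\psi\|^2$, which proves (8). For (9), expand the square, use $E[\psi^T\mathcal Z\psi]=2E[\psi^T\mathcal C\psi]$, and apply (8) with $W=M$. □

**Lemma 2.** *Let $K(g)$ be symmetric of size at most $d$, with polynomial entries of degree at most $q$. If $|E[\psi^TK\psi]|\le\|\psi\|^2$ for all $\psi$ of degree at most $qj$, then $P(\|K\|_2\ge x)\le dx^{-2j}$ for $x>0$.*

*Proof.* Multiplication by $K$, compressed to polynomials of degree at most $qj$, is a self-adjoint contraction. On constant vectors its $j$th power agrees with multiplication by $K^j$. Hence $E\|K^j\|_F^2\le d$, and Markov's inequality applies. □

**Lemma 3.** *With probability at least $1-\alpha$, for all vectors $x,y$ and all $\bar D_i\succeq D_i+5\ell I$,*

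$$|x^TZy|\le3\big(|y|\,|\bar D_1^{1/2}x|+|x|\,|\bar D_2^{1/2}y|\big).$$

*Proof.* Let $m=\lceil3\ell/2\rceil\le5\ell/2$ and $F_t=tI+(\mathcal S[I]+2mI)/t$. Applying (9) with $M=I/t$ to $Z$ and $-Z$ gives $|E[\psi^T\mathcal Z\psi]|\le\|\psi\|_{F_t}^2$ in degree at most $m$. By Lemma 2, outside an event of probability $d^24^{-m}\le\alpha$,

$$-2F_t\preceq\mathcal Z\preceq2F_t\qquad\text{for all }t=2^j\sqrt m,\ 0\le j<d.$$

For unit vectors $x,y$, let $s=x^TD_1x+y^TD_2y+4m\in[4m,4m+d]$. One of these values of $t$ lies in $[\sqrt s/2,\sqrt s]$. It gives $|x^TZy|\le2t+s/t\le3\sqrt s$, and the claim follows by homogeneity. □

In the next two lemmas we fix $(a_1,a_2)\in\mathcal G^2$, and form $\mathcal Z,\mathcal S,\mathcal C$ from $Z'$. Its covariance also has norm at most 1, so Lemma 1 applies. Put

$$M=\mathrm{diag}(M_1,M_2),\qquad H=\mathrm{diag}(L_1,L_2)-\mathcal Z=M^{-1}+\mathcal S[M]+\mu I-\mathcal Z.$$

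We have $E[Z'Z'^T]\preceq O_1^TD_1O_1\preceq a_1I$, and likewise for $E[Z'^TZ']$. Since $\delta I\preceq N_i\preceq(1+\delta)I$,

$$\|M_i\|_2\le(\delta\sqrt{a_{3-i}})^{-1},\qquad\|M_i^{-1}\|_2\le2\sqrt{a_{3-i}}. \tag{10}$$

**Lemma 4.** *The event $\mathcal E=\{H\succ0\}$ satisfies $P(\mathcal E^c)\le d\exp(-c\delta^{12}a)$.*

*Proof.* By transposition, assume $a=a_2$. Let $m=\lfloor\delta^5a/4\rfloor$, $J=L_2^{-1}$ and

$$K=L_1-\tfrac\mu2I-Z'JZ'^T.$$

Let $u$ be a polynomial vector of degree at most $m-1$. We bound $E[u^TKu]$ from both sides.

By (9) and (10), $E[\psi^TH\psi]\ge\mu\|\psi\|^2/2$ in degree at most $m$. Taking $\psi=(u,JZ'^Tu)$ gives $E[u^TKu]\ge0$.

For the upper bound, put $\phi=(u,0)$. Since $2m\le a$, (8) gives $\|\mathcal C\phi\|^2\le2a_1\|u\|^2$. The vector $\chi=\mathcal C^*\phi$ is supported on the second block, so (8) also gives

$$\|\chi\|^2=E[\phi^T\mathcal C\chi]\le\sqrt{2a_2}\,\|u\|\,\|\chi\|.$$

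Now $(0,Z'^Tu)=\mathcal C\phi+\chi$ and $J\preceq M_2$. Expanding the square and using (8) once more,

$$E[u^TZ'JZ'^Tu]\ge\|u\|_{E[Z'JZ'^T]}^2-\|J\|_2(2m+4\sqrt{a_1a_2})\|u\|^2\ge\|u\|_{E[Z'JZ'^T]}^2-\frac{5\sqrt a}{\delta}\|u\|^2.$$

In addition,

$$M_2-J\preceq M_2\big(E[Z'^TM_1Z']+\mu I\big)M_2\preceq\frac{2\sqrt a}{\delta^3a_1}I,$$

so $E[Z'(M_2-J)Z'^T]\preceq2\delta^{-3}\sqrt a\,I$. Together with (10), these bounds give

$$0\le E[u^TKu]\le b\|u\|^2,\qquad b=10\delta^{-3}\sqrt a.$$

Apply Lemma 2 to $I-K/b$ with $q=2$ and $j=\lfloor(m-1)/2\rfloor$. It shows that $K\succ-\mu I/2$ except with probability at most

$$d(1+\delta^7/20)^{-2j}\le d\exp(-c\delta^{12}a).$$

By the Schur complement criterion, $K\succ-\mu I/2$ is equivalent to $H\succ0$. □

**Lemma 5.** *Suppose $a\ge\omega$ and*

$$\lambda_{r_0}(F_1^{-1/4}\Theta'F_2^{-1/4})\ge1+16\delta,\qquad F_i=O_i^TD_iO_i+\delta^2a_iI. \tag{11}$$

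*Then the probability that $\mathcal E$ holds and the count in (5) for this pair is below $r_0$ is at most $\alpha$.*

*Proof.* By (4), $M_1^{1/2}\Theta'M_2^{1/2}=(1+\delta)^{-1}F_1^{-1/4}\Theta'F_2^{-1/4}$. This matrix has rank $r_0$. Its thin singular value decomposition $\Phi_1\Lambda\Phi_2^T$ satisfies

$$\Lambda\succeq\frac{1+16\delta}{1+\delta}I\succ\frac1{1-11\delta}I. \tag{12}$$

Put $\Phi=\mathrm{diag}(\Phi_1,\Phi_2)$ and $\Psi=M^{-1/2}\Phi$. Fix a unit vector $y\in\mathbb R^{2r_0}$.

*Step 1: a polynomial test vector.* Let $m=\lceil\delta^{-2}\ell\rceil$ and

$$\psi_0=M^{1/2}\Phi y,\qquad\psi_{j+1}=M\mathcal C\psi_j,\qquad\psi=\sum_{j<m}\psi_j.$$

The $\psi_j$ lie in distinct chaoses. They play the role of the non-backtracking walk sums in [20].

For $W=\mathrm{diag}(N_1^2,N_2^2)$, the weights (4) give

$$MWM=(1+\delta)^{-2}\mathrm{diag}(I/a_2,I/a_1),\qquad\mathcal S[MWM]\preceq(1+\delta)^{-2}(W-\delta^2I).$$

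Since $2m\le\delta^2a$, (8) yields $\|\psi_{j+1}\|_W\le(1+\delta)^{-1}\|\psi_j\|_W$ for $j<m$. Also $\|\psi_0\|_W^2\le a^{-1/2}$, $W\succeq\delta^2I$ and $\max(a_1,a_2)\le2da$. Hence

$$\|\psi\|^2\le\delta^{-3}a^{-1/2},\qquad\|\psi_m\|_{M^{-1}}^2\le2\sqrt{2d}\,\delta^{-2}(1+\delta)^{-2m}\le\delta. \tag{13}$$

As $\psi-M\mathcal C\psi=\psi_0-\psi_m$, we get $\|\psi-M\mathcal C\psi\|_{M^{-1}}^2\le1+\delta$.

Next, $\Psi^T\psi-y=\Phi^TM^{1/2}\mathcal C\sum_{j<m-1}\psi_j$. Each diagonal block of $M^{1/2}\Phi\Phi^TM^{1/2}$ has trace at most $r_0\|M\|_2$, so the image of this matrix under $\mathcal S$ has norm at most $r_0\|M\|_2$. By (8),

$$\|\Psi^T\psi-y\|^2\le(r_0+2m)\|M\|_2\|\psi\|^2.$$

Define $T=\psi^TH\psi+\mu|\psi|^2+\delta^{-1}|\Psi^T\psi-y|^2$. From (9), (10), (13) and $a\ge\omega$,

$$ET\le1+\delta+2\mu\|\psi\|^2+\Big(2m+\frac{r_0+2m}\delta\Big)\frac1{\delta^4a}\le1+4\delta.$$

*Step 2: a high probability bound.* The polynomial $T$ has degree at most $2m$ and is nonnegative on $\mathcal E$. For $C_0$ large, Lemma 4 gives $9^mP(\mathcal E^c)^{1/2}\le\delta/4$. By Cauchy–Schwarz and (F1),

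$$E|T|\le ET+2E[|T|1_{\mathcal E^c}]\le1+4\delta+\tfrac\delta2E|T|.$$

Thus $E|T|\le1+5\delta$, and Markov's inequality gives

$$P(\mathcal E\cap\{T\le1+7\delta\})\ge\frac{2\delta}{1+7\delta}-P(\mathcal E^c)\ge\delta.$$

On this event $|\psi|^2\le2/\mu$. Therefore

$$f_y(g)=\min_{|x|^2\le2/\mu}\big\{x^THx+\delta^{-1}|\Psi^Tx-y|^2\big\}$$

satisfies $P(f_y\le1+7\delta)\ge\delta$. The function $f_y$ is $(2/\mu)$-Lipschitz, so (F2) gives

$$P(f_y>1+8\delta)\le\delta^{-1}\exp(-\delta^{10}a/16).$$

Take a $\delta$-net of the unit sphere with at most $(3/\delta)^{2r_0}$ points. Since $a\ge\omega$, with probability at least $1-\alpha$ we have $f_y\le1+8\delta$ throughout the net.

*Step 3: counting.* Suppose this event and $\mathcal E$ both hold, and put $G=\Psi^TH^{-1}\Psi$. The minimum of $x^THx$ subject to $\Psi^Tx=z$ is $z^TG^{-1}z$, attained at $x=H^{-1}\Psi G^{-1}z$. Minimizing over $z$ shows that $y^T(G+\delta I)^{-1}y\le f_y$. Passing from the net to the sphere gives

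$$\|(G+\delta I)^{-1}\|_2\le\frac{1+8\delta}{(1-\delta)^2},\qquad\text{so}\qquad G\succeq(1-11\delta)I.$$

For $0\ne w\in\mathbb R^{r_0}$, take $z=(w,w)$ and the corresponding $x$. By (12),

$$x^T\begin{pmatrix}L_1&-\tilde Y'\\-\tilde Y'^T&L_2\end{pmatrix}x=z^TG^{-1}z-2w^T\Lambda w<0.$$

The block matrix thus has at least $r_0$ negative eigenvalues. By congruence, their number is the count in (5). □

## Appendix B: Proofs of main theorems and corollaries

### B.1. Proof of Theorem 2.1

The grid has at most $4d^2$ pairs. By Lemma 4, with probability at least $1-\alpha$ every pair satisfies $H\succ0$, that is,

$$\|L_1^{-1/2}Z'L_2^{-1/2}\|_2<1. \tag{14}$$

Weyl's inequality then gives $\hat r\le\mathrm{rank}(\Theta)\le r_0$.

Each of (i)–(iii) forces $\mathrm{rank}(\Theta)=r_0<d$, and hence $\omega\le d\omega_0$. Also $V\le d$. For every $b\in[\omega_0,d\omega_0]$ the grid has a point in $[b,2b)$, so the choices below are possible.

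Under (i), let $a_i$ be the smallest grid point that is at least $\max(v_i/\delta,\omega)$. For a unit vector $x$ in the range of $U_i$, put $z=O_i^Tx$. Then

$$|z|^2\ge1-v_i/a_i\ge1-\delta,\qquad z^TF_iz\le v_i+\delta^2a_i\le(1+2\delta)(v_i+\omega).$$

Jensen's inequality gives $z^TF_i^{-1/2}z\ge|z|^3(z^TF_iz)^{-1/2}$, which bounds the smallest singular value of $F_i^{-1/4}O_i^TU_i$ from below. The left side of (11) is therefore at least

$$\frac{(1-\delta)^{3/2}\lambda_{r_0}(\Theta)}{(1+2\delta)^{1/2}\{(v_1+\omega)(v_2+\omega)\}^{1/4}}\ge(1-2.5\delta)(1+20\delta)\ge1+16\delta,$$

and Lemma 5 applies.

Under (ii), let $a_1=a_2=a$ be the smallest grid point that is at least $2\max(v_1,v_2)$. Then $a\le4(v_1+v_2+\omega_0)$. The bound $|z|^2\ge1/2$ gives $\lambda_{r_0}(\Theta')\ge\lambda_{r_0}(\Theta)/2$, and (10) gives $\|L_i\|_2\le2\sqrt a/\delta$. Hence $\lambda_{r_0}(L_1^{-1/2}\Theta'L_2^{-1/2})\ge2$. Now (14) and Weyl's inequality give $\hat r\ge r_0$.

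Under (iii), take $a_i\in[\|D_i\|_2,2\|D_i\|_2)$ and $O_i=I$. Then $F_i$ commutes with $D_i$, and $F_i\preceq(1+2\delta)D_i$. The left side of (11) is at least $(1+20\delta)(1+2\delta)^{-1/2}\ge1+16\delta$, and Lemma 5 applies again. □

### B.2. Proof of Theorem 2.2

The matrices $\tilde X$ and $Q$ have the same range. Thus, for every $A$, we have $\tilde X\tilde X^+QA=QA$ and

$$\|XB-QA\|_F^2=\min_C\|XB-\tilde XC\|_F^2+\|A-\Theta\|_F^2. \tag{15}$$

Put $\Delta=\hat\Theta-\Theta$, $P_i^\perp=I-P_{U_i}$ and $\mathcal P(A)=A-P_1^\perp AP_2^\perp$. The map $\mathcal P$ is an orthogonal projection, and $E\|\mathcal P(Z)\|_F^2\le\mathcal N(\Theta)$. If $\Theta\ne0$, Gaussian concentration gives, with probability at least $1-\alpha$,

$$\|\mathcal P(Z)\|_F\le\sqrt{\mathcal N(\Theta)}+\sqrt{2\ell}\le\sqrt{2\,\mathrm{pen}(\Theta)}.$$

If $\Theta=0$, then $\mathcal P(Z)=0$. We work on this event and that of Lemma 3.

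Let $\hat\Theta=\sum_j\hat\lambda_jx_jy_j^T$ be a thin singular value decomposition, with $\hat U_1=(x_j)$ and $\hat U_2=(y_j)$. Observe that

$$\sum_j\hat\lambda_j^2|P_2^\perp y_j|^2=\|\hat\Theta P_2^\perp\|_F^2=\|\Delta P_2^\perp\|_F^2\le\|\Delta\|_F^2,$$

and similarly for $P_1^\perp x_j$. Apply Lemma 3 to each pair $(P_1^\perp x_j,P_2^\perp y_j)$, and then use Cauchy–Schwarz:

$$\langle Z,P_1^\perp\hat\Theta P_2^\perp\rangle_F\le3\|\Delta\|_F\sum_{i=1}^2\|\bar D_i^{1/2}P_i^\perp\hat U_i\|_F\le3\|\Delta\|_F\sum_{i=1}^2\big(\|\bar D_i^{1/2}\hat U_i\|_F+\|\bar D_i^{1/2}U_i\|_F\big).$$

Since $\Delta=\mathcal P(\Delta)+P_1^\perp\hat\Theta P_2^\perp$, it follows that

$$\langle Z,\Delta\rangle_F\le\|\Delta\|_F\Big\{3\sqrt{2\,\mathrm{pen}(\hat\Theta)}+4\sqrt{2\,\mathrm{pen}(\Theta)}\Big\}.$$

The definition of $\hat\Theta$ now gives

$$\|\Delta\|_F^2\le2\langle Z,\Delta\rangle_F-36\,\mathrm{pen}(\hat\Theta)+36\,\mathrm{pen}(\Theta)\le\tfrac12\|\Delta\|_F^2+8\|\Delta\|_F\sqrt{2\,\mathrm{pen}(\Theta)}+36\,\mathrm{pen}(\Theta).$$

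Solving this quadratic inequality yields $\|\Delta\|_F^2\le648\,\mathrm{pen}(\Theta)$, and (15) completes the proof. □

### B.3. Proof of Corollary 2.3

For independent errors,

$$D_1=Q^T\mathrm{diag}\Big(\sum_j\sigma_{ij}^2\Big)Q,\qquad D_2=\mathrm{diag}\Big(\sum_i(QQ^T)_{ii}\sigma_{ij}^2\Big).$$

The squared off-diagonal entries in row $i$ of $I-P_X$ sum to $h_i(1-h_i)$. Hence $\sigma_{ij}^2\le Ee_{ij}^2\le\sigma_{ij}^2+2h_i\sigma^2$.

Each of the $n+r$ sums $T$ in the definitions of $\bar D_1,\bar D_2$ is the squared norm of a centered Gaussian vector with covariance at most $4\sigma^2I$. By [13, Lemma 1], with probability at least $1-2e^{-\ell'}$,

$$-4\sigma\sqrt{\ell'ET}\le T-ET\le4\sigma\sqrt{\ell'ET}+8\sigma^2\ell'.$$

So with probability at least $1-2\alpha$, all the sums satisfy $ET\le2T+16\sigma^2\ell'$ and $T\le2ET+12\sigma^2\ell'$. The first inequality gives $\bar D_i\succeq D_i+5\nu^2\ell I$, so Theorem 2.2 applies. The second gives the stated bound on $\mathrm{pen}(\Theta)$. □

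### B.4. Proof of Theorem 2.4

The matrices $Z^\pm=Z\pm Z^\circ$ are independent, and each is distributed as $\sqrt2Z$. We work on the event of Lemma 3 for $Z^+/\sqrt2$. Every $T$ satisfying the first two constraints in (7) then obeys

$$\|\Pi_{1,j}Z^+(T-\Pi_{2,j})\|_2\le3\sqrt2(3t_j+4t_j)<30t_j. \tag{16}$$

We have $\Theta=\sum_j(\Gamma_{1,j}\Theta\Pi_{2,j}+\Pi_{1,j-1}\Theta\Gamma_{2,j})$, and these blocks are mutually orthogonal. The error in a block of the first kind is

$$\Gamma_{1,j}\Theta(T_j-\Pi_{2,j})\Pi_{2,j}+\Gamma_{1,j}Z^-T_j\Pi_{2,j}. \tag{17}$$

Blocks of the second kind are handled by transposition, since multiplying by $\Pi_{1,j-1}$ cannot increase a norm.

*Feasibility.* Choose the basis $U_2$ so that $U_2^T\bar D_2U_2$ is diagonal. Let $U_-$ contain the columns whose diagonal entry is at most $t_j^2$, and let $U_+$ contain the other $n_j$ columns. Put

$$T^*=P_{U_-}\Pi_{2,j}+(I-P_{U_-})P_{\Pi_{2,j}U_+}.$$

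Both $\bar D_2^{1/2}P_{U_-}$ and $\bar D_2^{1/2}P_{\Pi_{2,j}U_+}$ have norm at most $t_j$, so $T^*$ satisfies the first two constraints. Also $U_\pm^TT^*=U_\pm^T\Pi_{2,j}$, which gives $\Theta(T^*-\Pi_{2,j})=0$. By (16), $T^*$ is feasible.

*Variance.* Let $S_j=E[Z^T\Gamma_{1,j}Z]$, so that $\sum_jS_j=D_2\preceq\bar D_2$. Comparing $T_j$ with $T^*$,

$$tr(T_j^TS_jT_j)\le2\,tr(U_2^TS_jU_2)+8t_j^2n_j.$$

A geometric sum gives $\sum_jt_j^2n_j\le\frac43tr(U_2^T\bar D_2U_2)$. Hence

$$\sum_jtr(T_j^TS_jT_j)\le13\,tr(U_2^T\bar D_2U_2).$$

Conditionally on $Y^+$, the total noise term from blocks of both kinds therefore has second moment at most $26\,\mathrm{pen}(\Theta)$. It is the image of $Z^-$ under a linear map of norm at most $\sqrt8$, because $\|T_j\|_2,\|R_j\|_2\le2$. By Gaussian concentration, with conditional probability at least $1-\alpha$ its norm is at most

$$\sqrt{26\,\mathrm{pen}(\Theta)}+4\sqrt{2\ell}.$$

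If $\Theta\ne0$, then $\ell\le\mathrm{pen}(\Theta)/10$. If $\Theta=0$, the noise term vanishes almost surely.

*Bias.* By (7) and (16), $\Pi_{1,j}\Theta(T_j-\Pi_{2,j})$ has spectral norm at most $60t_j$. Its columns lie in the range of $P'=P_{\Pi_{1,j}U_1}$. The first term of (17) thus has squared Frobenius norm at most $3600t_j^2\,tr(\Gamma_{1,j}P')$. Since $P'\succeq\Pi_{1,j}P_{U_1}\Pi_{1,j}$,

$$tr(\Gamma_{1,j}P')=\mathrm{rank}(P')-tr(\Pi_{1,j-1}P')\le tr\{P_{U_1}(I-\Pi_{1,j-1})\}.$$

Another geometric sum gives $\sum_jt_j^2(I-\Pi_{1,j-1})\preceq\frac{16}3\bar D_1$. The total squared bias from blocks of both kinds is therefore at most $19200\,\mathrm{pen}(\Theta)$. Combining the two bounds with (15) proves the theorem. □

### B.5. Proof of Theorem 2.5

Any $\Theta$ is realized by $B=X^+Q\Theta$, which has the same rank and satisfies $XB=\tilde XB=Q\Theta$. We use only such $B$. If the rows of $\varepsilon$ are i.i.d., then $(I-QQ^T)Y$ is independent of $\tilde Y$ and its law does not depend on $\Theta$. This gives the last assertion.

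(a) Let $(\beta_i,x_i)$ and $(\gamma_j,y_j)$ be the eigenpairs of $\Sigma_1$ and $\Sigma_2$. With independent uniform signs $\xi_i,\zeta_j$, put

$$\Theta=\frac{\rho}{(tr\,\Sigma_1\ tr\,\Sigma_2)^{1/4}}\Big(\sum_i\xi_i\beta_i^{3/4}x_i\Big)\Big(\sum_j\zeta_j\gamma_j^{3/4}y_j\Big)^T.$$

Since $D_1=\Sigma_1tr\,\Sigma_2$ and $D_2=\Sigma_2tr\,\Sigma_1$, we have $\lambda_1(D_1^{-1/4}\Theta D_2^{-1/4})=\rho$.

We use the second moment method, as in [18]. Let $P_1$ be the resulting mixture law of $\tilde Y$, and $P_0$ its law at $B=0$. The Gaussian likelihood formula gives

$$E_0(dP_1/dP_0)^2=E\exp(\rho^2s_1s_2),$$

where $s_1,s_2$ are independent weighted sums of signs, each with variance 1. They satisfy $Ee^{ts_i}\le e^{t^2/2}$. With $g_0$ an independent standard normal variable,

$$Ee^{\rho^2s_1s_2}\le Ee^{\rho^4s_1^2/2}=Ee^{\rho^2g_0s_1}\le Ee^{\rho^4g_0^2/2}=(1-\rho^4)^{-1/2}.$$

Let $\pi$ be the largest error probability of the estimator over these parameters. Apply Cauchy–Schwarz to the event that it reports rank one. This gives $(1-\pi)^2\le\pi(1-\rho^4)^{-1/2}$, and hence $\pi\ge\sqrt{1-\rho^4}/4$.

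(b) Assume $\mathcal N(\Theta_0)>0$. Consider $\Theta=t\Theta_0+U_1A$ with $\|A\|_F\le R$. For fixed $R$ and large $t$, these matrices have rank $r_0$, and their singular spaces converge uniformly to those of $\Theta_0$ as $t\to\infty$. They therefore belong to the stated class.

By the independence assumption, this submodel is a Gaussian location model for $A$ with noise $U_1^TZ$. As $R\to\infty$, its minimax squared risk tends to $E\|U_1^TZ\|_F^2=tr(U_1^TD_1U_1)$. Transposition gives the lower bound $tr(U_2^TD_2U_2)$. The larger of the two is at least $\mathcal N(\Theta_0)/2$. □

## References

[1] Bandeira, A.S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

[2] Bandeira, A.S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L. and Wang, R. (2026). Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

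[3] Bao, Z., Cheong, K.M., Li, Y. and Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.

[4] Benaych-Georges, F. and Nadakuditi, R.R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111: 120–135.

[5] Bing, X. and Wegkamp, M. (2019). Adaptive estimation of the rank of the coefficient matrix in high-dimensional multivariate response regression models. *The Annals of Statistics*, 47: 3157–3184.

[6] Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *The Annals of Statistics*, 39: 1282–1309.

[7] Chen, K., Dong, H. and Chan, K.S. (2013). Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, 100: 901–920.

[8] Giraud, C. (2011). Low rank multivariate regression. *Electronic Journal of Statistics*, 5: 775–799.

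[9] Guo, W., Balakrishnan, N. and Bian, M. (2021). Reduced rank regression with matrix projections for high-dimensional multivariate linear regression model. *Electronic Journal of Statistics*, 15: 4167–4191.

[10] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[11] Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15: 2869–2909.

[12] Landa, B., Strino, F., Parisi, F., Li, R. and Kluger, Y. (2026). Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784.

[13] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28: 1302–1338.

[14] Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121: 453–486.

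[15] MacKinnon, J.G. and White, H. (1985). Some heteroskedasticity-consistent covariance matrix estimators with improved finite sample properties. *Journal of Econometrics*, 29: 305–325.

[16] Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis*, 1: 188–197.

[17] Nemirovski, A. (2000). Topics in non-parametric statistics. In: *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer, Berlin.

[18] Perry, A., Wein, A.S., Bandeira, A.S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *The Annals of Statistics*, 46: 2416–2451.

[19] Saade, A., Krzakala, F. and Zdeborová, L. (2015). Matrix completion from fewer entries: Spectral detectability and rank estimation. In: *Advances in Neural Information Processing Systems 28*.

[20] Stephan, L. and Massoulié, L. (2020). Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.

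[21] Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods. arXiv:2405.13912.
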